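# The Cost of Long-Term Bid Privacy in Crowdsourced Radio Environment Map Construction

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced radio environment map is refreshed in every epoch, so a worker whose cost does not change submits the same bid many times. Hu and Zhang protect this bid for one epoch by choosing a single payment price with differential privacy. This paper determines, up to a subpolynomial factor, what it costs to protect it for $T$ epochs. We consider their Kriging objective with exponential covariance, $n$ workers with fixed bids, worst-case public locations, a fixed number of prices, and $0<\epsilon\le1$. For large $\tau=\min\{T,\epsilon n\}$, we construct an instance on which every single-price auction with an $\epsilon$-differentially private price sequence loses the value of $\tau^{1-o(1)}/\epsilon$ measurements per epoch. Two prices and one straight road suffice. Splitting the privacy budget evenly, with exact winner selection, matches this bound up to the factor $\tau^{o(1)}$. For constant $\epsilon$ and $T\ge n$ the loss is $n^{1-o(1)}$, whereas additive objectives allow $O(\sqrt{n\log n})$. We also extend the lower bound to approximate privacy, achieve loss $O(n/(\log n)^{1/4})$ for constant $\epsilon$ and any $T$, and tie the remaining gap to locally decodable codes.**

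## I. Introduction

In database-driven spectrum sharing, a database administrator (DBA) decides where secondary users may transmit by consulting a radio environment map (REM). The map is interpolated from measurements, many of which can be bought from mobile workers through a reverse auction. The payments in such an auction depend on all the bids and can therefore disclose them.

Hu and Zhang [1] address this risk with DPS, an auction that pays every winner the same price. For each candidate price, DPS greedily selects affordable workers to reduce the Kriging variance (K-var) of the map. It then draws the price with the exponential mechanism. The attack that motivates DPS compares payments across rounds, and the system model of [1] runs an auction in every epoch. The analysis, however, covers a single auction.

Over $T$ epochs, the obvious remedy is to spend $\epsilon/T$ in each, which multiplies the accuracy loss by $T$. There is good reason to expect something better. With two prices, each worker has only one relevant secret bit, however long the system runs. If the objective were additive, the DBA could perturb these $n$ bits once and reuse them forever, losing only about $\sqrt n$ measurements per epoch. K-var reduction seems close to additive, because correlations decay exponentially with distance.

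In this paper, we show that this expectation is false. Selecting well-spaced winners along a road can compute the parity of many bids. As workers move, good prices then reveal many different parities, which is enough to decode an error-correcting code stored in the bids. All our results assume exponential covariance, fixed bids, public locations and $0<\epsilon\le1$. They can be summarized as follows.

- **A lower bound.** Let $\tau=\min\{T,\epsilon n\}$ and $\ell=\min\{\tau,\ln(\epsilon/\delta)\}$, with $\ell$ sufficiently large. There is an instance on which every $(\epsilon,\delta)$-private single-price auction has per-epoch loss at least $\sqrt{\tau\ell}/(\epsilon\,\ell^{o(1)})$. This holds against the greedy benchmark of [1], even if the auction knows all future locations, has unlimited computing power, and protects only the prices.
- **Upper bounds.** For a fixed number of prices, even splitting with exact winner selection matches the lower bound up to $\ell^{o(1)}$. It does so for every $T$ when $\delta=0$, and for $T\le\epsilon n$ when $0<\delta\le\epsilon^2$. For constant $\epsilon$, another auction has loss $O(n/(\log n)^{1/4})$ for every $T$, so the subpolynomial factor cannot be removed entirely.
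- **A converse.** Fix $\epsilon$ and the number of prices, and let $\delta=0$ and $T=\mathrm{poly}(n)$. A lower bound of $n/\mathrm{polylog}(n)$ would yield binary locally decodable codes with polylogarithmically many queries and inverse-polylogarithmic rate and error tolerance.

## II. Preliminaries

In this section, we introduce the Kriging objective, the repeated auction, and our measures of accuracy and privacy.

### A. Background on Kriging

Let $Z$ be a Gaussian field on $\mathbb R^2$ with covariance
$$\mathrm{Cov}(Z(x),Z(y))=C(x-y)=e^{-\|x-y\|/\rho}.$$
The range $\rho>0$ is fixed, and all constants may depend on it. The cell centers form a finite set $\mathcal D\subset\mathbb Z^2$. The total K-var reduction from a set $W$ of workers is
$$F(W)=\sum_{z\in\mathcal D}\Sigma_{Wz}^{\top}\Sigma_{WW}^{-1}\Sigma_{Wz}=\sum_{z\in\mathcal D}\sum_l \mathrm{Cov}(U_l,Z(z))^2. \tag{1}$$
Here $\Sigma$ denotes covariances, repeated locations are counted once, and $(U_l)$ is any orthonormal basis for the span of the centered measurements. This is $|\mathcal D|$ times the objective in [1, Eq. (7)], without dedicated sensors.

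**Lemma 1.** *Adding one worker increases $F$ by an amount in $[0,\lambda]$, where $\lambda=\sum_{z\in\mathbb Z^2}C(z)$.*

*Proof:* The worker adds at most one basis vector $U$. The increase is then $\|a\|^2$, where $a_z=\mathrm{Cov}(U,Z(z))$. The row sums of $\Sigma_{\mathcal{DD}}$ are at most $\lambda$, so
$$\|a\|^2=\mathrm{Cov}\Big(U,\sum_z a_zZ(z)\Big)\le(a^\top\Sigma_{\mathcal{DD}}a)^{1/2}\le\sqrt\lambda\,\|a\|.\qquad\blacksquare$$

Thus $F$ is measured, up to a constant, in units of one measurement. Including $s$ dedicated sensors would change the value of any set by at most $\lambda s$. We never assume that $F$ is submodular.

### B. System Model

An *instance* consists of $\mathcal D$, a per-epoch budget $B$, a finite price set $P$, and the locations of $n$ workers in each of $T$ epochs. These data are public and fixed in advance. We write $F_t$ for the objective in epoch $t$. Worker $i$ has a private bid $b_i$, which is the same in all epochs.

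A set $W$ is *feasible at price $p$* if $|W|\le\lfloor B/p\rfloor$ and $b_i\le p$ for all $i\in W$. An *auction* is a randomized map from the bids to prices $p_1,\dots,p_T\in P$ and sets $W_t$ feasible at $p_t$. We impose no truthfulness requirement.

### C. Accuracy Loss

Let $V_t(p,b)$ be the largest value of a set feasible at $p$. The *loss* of an auction on an instance is
$$\max_b\ \frac1T\sum_{t=1}^T\Big(\max_{p\in P}V_t(p,b)-\mathbb E[F_t(W_t)]\Big).$$

The greedy algorithm of [1] repeatedly adds an eligible worker of largest marginal value until the budget or the eligible workers run out. The *greedy loss* is obtained by replacing $V_t(p,b)$ with the value of the greedy set. It compares an auction with the non-private benchmark OSPA of [1], and it is at most the loss. We prove lower bounds on the greedy loss, for any tie-breaking rule, and upper bounds on the loss.

### D. Differential Privacy

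**Definition 1.** *An auction is $(\epsilon,\delta)$-private if, for all $b,b'$ differing in one bid and all $\mathcal R\subseteq P^T$,*
$$\Pr_b[(p_t)_t\in\mathcal R]\le e^\epsilon\Pr_{b'}[(p_t)_t\in\mathcal R]+\delta.$$
*It is $\epsilon$-private if $\delta=0$.*

We assume $0<\epsilon\le1$ throughout. If $b$ and $b'$ differ in $m$ bids, iterating the definition gives
$$\Pr_b[\mathcal R]\le e^{\epsilon m}\big(\Pr_{b'}[\mathcal R]+\delta/\epsilon\big). \tag{2}$$

We also use the exponential mechanism [2], [3]. Given scores of sensitivity $\lambda$ on a finite set $O$, it is $\epsilon$-private. Its score falls short of the maximum by more than $(2\lambda/\epsilon)(\ln|O|+s)$ with probability at most $e^{-s}$.

## III. The Hard Instance

In this section, we first outline the construction and then give its details.

### A. Overview

The instance combines three ideas. First, on a suitably spaced road, winner selection becomes an interval packing problem, and the size of the packing reveals a parity. Second, each group of workers stores a codeword in its bids. Every message bit equals many disjoint parities, so one arrangement of the workers turns that bit into a large change in value. Third, we calibrate the two prices so that the better one indicates the sign of a linear combination of message bits. Accurate prices then reveal more about some group than (2) permits.

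Each codeword must carry enough information relative to the number of bids that store it. We therefore need both a code of constant rate and a gadget that uses each stored symbol only a constant number of times.

### B. Kriging on a Road

All workers lie on the horizontal axis. Until Lemma 6, we take $\mathcal D=\mathbb Z^2$.

The value $\varphi(x)=\sum_z C(z-x)^2$ of a single worker at $x$ is positive, continuous and 1-periodic along the axis. It is not constant: the term $z=0$ is not differentiable at $x=0$, while the sum of the other terms is. Its range is therefore an interval $[\mu,\nu]$ with $0<\mu<\nu$.

**Lemma 2.** *For points $x_1<\dots<x_m$ on the axis,*
$$F(\{x_1,\dots,x_m\})=\sum_{l=1}^m\varphi(x_l)-\sum_{l=1}^{m-1}J(x_l,x_{l+1}),$$
*where, for a constant $\kappa$,*
$$\mu e^{-2|x-y|/\rho}\le J(x,y)\le\kappa e^{-1.9|x-y|/\rho}.$$

*Proof:* Put $c_l=e^{-(x_{l+1}-x_l)/\rho}$. After centering, $Z(x_1)$ and the variables $(Z(x_{l+1})-c_lZ(x_l))/\sqrt{1-c_l^2}$ are orthonormal. Substituting this basis into (1) gives the formula, with
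$$J(x,y)=\sum_z\frac{2c\,u_zv_z-c^2(u_z^2+v_z^2)}{1-c^2},$$
where $c=C(x-y)$, $u_z=C(z-x)$ and $v_z=C(z-y)$.

The triangle inequality gives $c\le u_z/v_z\le1/c$, and hence $2u_zv_z\le u_z^2+v_z^2\le(c+1/c)u_zv_z$. Each summand thus lies between $cu_zv_z$ and $2cu_zv_z$. Finally,
$$cu_z^2\le u_zv_z\le c^{0.9}u_z^{0.1},$$
and $\sum_zu_z^{0.1}$ is bounded uniformly in $x$. ■

### C. A Parity Gadget

Fix an even integer $d\ge2$ and let $L=12d$. For a positive integer $S$, define
$$\beta=\frac\mu2e^{-2(3S+1)/\rho},\qquad\eta=\frac{\beta}{200L^2},\qquad\xi=\kappa e^{-1.9(4S-1)/\rho}.$$
Choose the least $S$ for which $\beta\le\nu-\mu$ and $\xi\le\eta/(4L)$. Since $\xi/\beta=O(e^{-1.6S/\rho})$, we have $S=O(\log d)$ and
$$\beta\ge d^{-O(1)}. \tag{3}$$

A *gadget* has slots $0,\dots,L-1$. Slot $j$ is a point of $[jS,jS+1)$ at which $\varphi=\mu+\beta_j$, where $\beta_j=\beta-j\eta\in[\beta/2,\beta]$. Two distinct slots *conflict* if their indices differ by at most 3. By Lemma 2, conflicting slots have $J\ge2\beta$, and other pairs of distinct slots have $J\le\xi$.

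A *packing* is a set of slots without conflicts. For a set $U$ of occupied slots, the *leftmost packing* $U^*$ is obtained by scanning $U$ from left to right and keeping every slot that creates no conflict. The *surplus* of a set $W$ of workers is $H(W)=F(W)-\mu|W|$.

**Lemma 3.** *Suppose the eligible workers of a gadget occupy $U$, possibly with repetitions.*

*(a) Choosing one worker per slot of $U^*$ maximizes the surplus, and $\beta|U^*|-\beta/100\le H(U^*)\le\beta|U^*|$.*

*(b) After a proper prefix of $U^*$ has been chosen, the marginal value of the next slot of $U^*$ exceeds both $\mu$ and that of every other slot of $U$ by at least $\eta/2$. After all of $U^*$ has been chosen, every marginal value is at most $\mu-\eta/2$.*

*Proof:* (a) A second worker in a slot only lowers the surplus, so consider sets of distinct slots. Write $\beta(W)=\sum_{j\in W}\beta_j$.

By induction on $l$, if a packing $W\subseteq U$ has an $l$th slot, then so does $U^*$, and that slot is no further right. Hence every packing $W\ne U^*$ satisfies $H(W)\le\beta(W)\le\beta(U^*)-\eta$.

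If $W$ has $m\ge1$ conflicting consecutive pairs, deleting the right member of each leaves a packing $W'$. Then
$$H(W)\le\beta(W')+m\beta-2m\beta\le\beta(U^*)-\eta.$$
On the other hand, $H(U^*)\ge\beta(U^*)-L\xi>\beta(U^*)-\eta$, so $U^*$ is optimal. The bounds on $H(U^*)$ follow from $L^2\eta+L\xi\le\beta/100$.

(b) A worker in an already chosen slot has marginal value zero. By Lemma 2, a slot that conflicts with the prefix has marginal value at most $\mu+\beta-2\beta+\xi$. Every other slot $j\in U$ lies to the right of the prefix and has marginal value in $[\mu+\beta_j-\xi,\mu+\beta_j]$. The first such slot is the next slot of $U^*$, and none remains once $U^*$ is complete. ■

For $x=(x_0,\dots,x_{d-1})\in\{0,1\}^d$, define
$$U(x)=\bigcup_{l=0}^{d-1}\big(12l+\{0,\ 2,\ 4+x_l,\ 6+x_l,\ 8,\ 10\}\big).$$
Let $|x|$ be the number of ones in $x$, and let $\bar x$ be the complement of $x$.

**Lemma 4.** $|U(x)^*|+|U(\bar x)^*|=11d/2+(|x|\bmod 2)$.

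*Proof:* Consider the twelve slots belonging to one bit. The scan first keeps offset 0 or offset 2, and continues as follows.

| First offset | $x_l$ | Offsets kept | First offset for the next bit |
|---|---|---|---|
| 0 | 0 | 0, 4, 8 | 0 |
| 2 | 0 | 2, 6, 10 | 2 |
| 0 | 1 | 0, 5, 10 | 2 |
| 2 | 1 | 2, 7 | 0 |

The scan starts at offset 0, so every second one in $x$ costs a slot. Thus $|U(x)^*|=3d-\lfloor|x|/2\rfloor$. Add the same formula for $\bar x$ and use that $d$ is even. ■

### D. Codes with Disjoint Recovery Sets

**Definition 2.** *A $(K,N,R,d)$-code over an alphabet $\Gamma$, with $d$ even, is a map $E:\{\pm1\}^K\to\Gamma^N$ with the following property. Each $i\in[K]$ has $R$ pairwise disjoint recovery sets $I\subseteq[N]$ of size $d$. For each of them there are functions $\chi_v:\Gamma\to\{0,1\}$, $v\in I$, such that for all $y$,*
$$y_i=(-1)^{\sum_{v\in I}\chi_v(E(y)_v)}.$$

We use the multiplicity codes of Kopparty, Saraf and Yekhanin [4], in the parameter regime of Kopparty, Meir, Ron-Zewi and Saraf [5]. The next lemma restates their construction in the form we need.

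**Lemma 5.** *For every integer $1\le a\le256$ and every sufficiently large $\Lambda$, there is a $(K,N,R,d)$-code over $\{0,1\}^a$ with $aN/2\le K\le\Lambda$ and*
$$\max\{\Lambda/K,\ N/R,\ d\}\le\exp\big(O(\sqrt{\ln\Lambda\,\ln\ln\Lambda})\big).$$

*Proof:* Let $m=\lceil\sqrt{\ln\Lambda/\ln\ln\Lambda}\rceil$, let $s\in[4m^2,8m^2)$ be a power of two, and put $M=\binom{s+m-1}{m}\le s^m$. Let $q$ be the largest power of $2^a$ with $q^mM\log_2q\le\Lambda$. Both $\ln q$ and $m\ln s$ are $\Theta(\sqrt{\ln\Lambda\ln\ln\Lambda})$, and $q\ge s$ for large $\Lambda$.

Encode each $m$-variate polynomial $f$ over $\mathbb F_q$ of degree less than $s(q-1)$ by its $M$ Hasse derivatives $f^{(\alpha)}$, $|\alpha|<s$, at all points of $\mathbb F_q^m$. Split the field elements into $a$-bit symbols. Then $aN=q^mM\log_2q$, which exceeds $\Lambda/2^{am+1}$ by the maximality of $q$.

The encoding is injective, because the zeros of a nonzero $f$ have total multiplicity at most $q^{m-1}\deg f$ [6]. Its rate is
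$$\prod_{j=0}^{m-1}\frac{s(q-1)+j}{(s+j)q}\ge1-\frac mq-\frac{m^2}s\ge\frac12.$$
The code is $\mathbb F_2$-linear, so we may take $K$ of its bits as the message bits.

To recover the bits stored at a point $x$, take a direction $h\in\{1\}\times\mathbb F_q^{m-1}$. By Hermite interpolation, the data at the points $x+\theta h$, $\theta\ne0$, determine the univariate polynomial $f(x+\theta h)$. Its coefficient of $\theta^j$ is $\sum_{|\alpha|=j}f^{(\alpha)}(x)h^\alpha$. If $(h_2,\dots,h_m)$ ranges over a product of $s$-element sets, interpolation in $h$ recovers every $f^{(\alpha)}(x)$ with $|\alpha|<s$. All these steps are linear, so each bit at $x$ is a parity of bits on these lines.

Partition $\mathbb F_q^{m-1}$ into $R=(q/s)^{m-1}$ such products. The lines meet only at $x$, so the recovery sets are disjoint. Each has the even size $d=s^{m-1}(q-1)M(\log_2q)/a$. The stated bounds follow. ■

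### E. Detailed Design

Fix a $(K,N,R,d)$-code with $K\ge128\epsilon N$, a power of two $G$, and a $G\times G$ Hadamard matrix $A$. Put
$$r=\lfloor K/(128\epsilon N)\rfloor,\qquad\Delta=\beta rR/2.$$
There are two prices, $p_L<p_H$. Draw independent uniform messages $y_1,\dots,y_G\in\{\pm1\}^K$. The bids will depend on these messages, but the locations will not.

**Workers.** There are four types.

- *Data workers.* There is a pair of workers for every group $g\in[G]$, copy $c\in[r]$, side $s\in\{0,1\}$, coordinate $v\in[N]$ and symbol $\sigma\in\Gamma$. The pair bids $p_L$ if $E(y_g)_v=\sigma$, and $p_H$ otherwise. Exactly $4rN\le K/(32\epsilon)$ workers of each group bid $p_L$.
- *Frame workers.* There are $8GrRd$ of them, all bidding $p_L$. Let $n_0$ be the total number of data and frame workers. Since $Rd\le N$, we have $n_0\le8|\Gamma|GrN$.
- *Calibrators.* There are $n_1=\lceil\mu n_0/(\nu-\mu)\rceil$ of them, all bidding $p_H$.
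- *Fillers.* All remaining workers bid $p_L$. We require at least $2n_0+n_1$ of them.

These requirements can be met whenever $n\ge c_1|\Gamma|GK/\epsilon$, for a constant $c_1\ge1$. Set $k_L=2n_0+n_1$, $k_H=n_0+n_1$, $p_L=B/k_L$ and $p_H=B/k_H$.

**Layouts.** There is one layout for each $(j,i)\in[G]\times[K]$, and the epochs cycle through the layouts. Layout $(j,i)$ has a gadget for each $g,c,s$ and each recovery set $I=\{v_0,\dots,v_{d-1}\}$ of bit $i$.

For group $g$, complement $\chi_{v_0}$ if necessary so that $\sum_{v\in I}\chi_v(E(y_g)_v)$ is odd exactly when $A_{jg}y_{g,i}=1$. This choice depends only on $A_{jg}$. In the gadget, frame workers occupy the slots $12l+\{0,2,8,10\}$, and the pair $(g,c,s,v_l,\sigma)$ occupies
$$12l+\{4,6\}+(\chi_{v_l}(\sigma)\oplus s).$$

At price $p_L$, the eligible workers on the two sides occupy $U(x)$ and $U(\bar x)$, where $x_l=\chi_{v_l}(E(y_g)_{v_l})$. By Lemmas 3 and 4, the optimal total surplus of the gadgets at $p_L$ is
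$$H_L=G\Delta(11d+1)+\Delta\sum_gA_{jg}y_{g,i}-\sum_ge_g. \tag{4}$$
For a fixed layout, $e_g\in[0,\Delta/25]$ depends only on $y_g$.

At price $p_H$ everyone is eligible, so the optimal total surplus $H_H$ of the gadgets does not depend on the messages. We have $0\le H_L\le H_H\le\beta n_0\le\mu n_0/2$. Therefore
$$\Pi:=\mu n_0-H_H+\mathbb E[H_L]\in[\mu n_0/2,\ \mu n_0].$$
Place each calibrator at a point with $\varphi=\mu+\Pi/n_1$, which is at most $\nu$. Place each filler, and each data worker not used in a gadget, at a point with $\varphi=\mu$. We call the workers at these last points *neutral*.

The gadgets and the individual remaining workers are the *components* of the layout. We separate them by integer translations along the road.

**Lemma 6.** *For every $\zeta>0$, the separations and a finite square $\mathcal D$ can be chosen so that the following holds for all layouts and messages. There are numbers $V_L,V_H$ such that, at price $p_*\in\{p_L,p_H\}$, every feasible set has value at most $V_*+\zeta$ and the greedy set has value at least $V_*-\zeta$. Moreover,*
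$$V_L-V_H=\Delta\sum_gA_{jg}y_{g,i}-\sum_g(e_g-\mathbb E[e_g]). \tag{5}$$

*Proof:* We may assume $4\zeta<\min\{\eta/2,\mu n_0/(2n_1)\}$. Let $F^0(W)$ be the sum of the values of $W$ in the separate components, computed with $\mathcal D=\mathbb Z^2$. By Lemma 2, the interactions between components tend to zero as the separations grow. There are finitely many sets and layouts, so large separations, followed by a large choice of $\mathcal D$, ensure $|F-F^0|\le\zeta$ on all of them.

Put $V_L=\mu k_L+H_L$ and $V_H=\mu k_H+H_H+\Pi$. These bound $F^0$ on feasible sets. Since $V_H=\mu k_L+\mathbb E[H_L]$, Eq. (5) follows from (4).

Each greedy choice is within $4\zeta$ of the best marginal value under $F^0$, and a filler is always available. By Lemma 3(b) and induction, greedy holds a prefix of the leftmost packing in every gadget. It takes no neutral worker until all these packings are complete and all eligible calibrators are chosen. That takes at most $n_0+n_1\le\min\{k_L,k_H\}$ steps, after which it takes only neutral workers. The greedy set thus has $F^0$-value exactly $V_*$. ■

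## IV. Theoretical Analysis

We first show that every code in Definition 2 with sufficient rate gives a lower bound.

**Theorem 1.** *Suppose there is a $(K,N,R,d)$-code over $\Gamma$ with $K\ge\max\{100,128\epsilon N\}$. Let $G$ be a power of two, $T\ge GK$, $n\ge c_1|\Gamma|GK/\epsilon$ and $\delta\le\epsilon e^{-K/16}$. On the instance of Section III, every $(\epsilon,\delta)$-private auction has greedy loss at least*
$$\frac{\Delta\sqrt G}{200}\ \ge\ d^{-O(1)}\cdot\frac RN\cdot\frac{K\sqrt G}{\epsilon}.$$

*Proof:* The displayed inequality follows from (3) and $r\ge K/(256\epsilon N)$. Apply Lemma 6 with $\zeta=\Delta/800$, and suppose that the greedy loss is less than $\Delta\sqrt G/200$. Expectations below are over both the messages and the auction.

*Step 1: Prices correlate with the messages.* In each epoch, let $X=V_L-V_H$. Let $o=1$ if the price is $p_L$, and $o=-1$ otherwise. By Lemma 6, the shortfall against the greedy benchmark in that epoch is at least $(|X|-oX)/2-2\zeta$. The average of $\mathbb E[|X|-oX]$ over all epochs is therefore at most $0.015\,\Delta\sqrt G$.

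These terms are nonnegative, and complete cycles of layouts contain at least half of the epochs. Hence some complete cycle has average at most $0.03\,\Delta\sqrt G$. Fix this cycle and index its epochs by $(j,i)$.

Let $Y_{j,i}=\sum_gA_{jg}y_{g,i}$. Since $\mathbb E[Y_{j,i}^2]=G$ and $\mathbb E[Y_{j,i}^4]\le3G^2$, Hölder's inequality gives $\mathbb E|Y_{j,i}|\ge\sqrt{G/3}$. The $e_g$ are independent and have variance at most $(\Delta/50)^2$, so (5) gives $\mathbb E|X-\Delta Y_{j,i}|\le0.02\,\Delta\sqrt G$. It follows that
$$\frac1{GK}\sum_{j,i}\mathbb E[o_{j,i}Y_{j,i}]\ge\Big(\frac1{\sqrt3}-0.04-0.03\Big)\sqrt G\ge\frac{\sqrt G}2. \tag{6}$$

*Step 2: Some group is exposed.* From the prices alone, compute
$$u_{g,i}=\frac1{\sqrt G}\sum_jA_{jg}o_{j,i}.$$
Since $A/\sqrt G$ is orthogonal, $\sum_{g,i}u_{g,i}^2=GK$. By (6), $\sum_{g,i}\mathbb E[u_{g,i}y_{g,i}]\ge GK/2$. Define
$$\Psi_g=\sum_{i=1}^K\big(u_{g,i}y_{g,i}-u_{g,i}^2/4\big).$$
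Then $\sum_g\mathbb E[\Psi_g]\ge GK/4$, so we can fix $g$ with $\mathbb E[\Psi_g]\ge K/4$. Each summand of $\Psi_g$ is at most 1, which implies
$$\Pr[\Psi_g\ge K/8]\ge1/7. \tag{7}$$

*Step 3: Exposure contradicts privacy.* Repeat the experiment, but let all data workers of group $g$ bid $p_H$. The prices are now independent of $y_g$. In this experiment,
$$\mathbb E[e^{\Psi_g/2}]=\mathbb E\Big[\prod_i\cosh(u_{g,i}/2)\,e^{-u_{g,i}^2/8}\Big]\le1,$$
so the event $\Psi_g\ge K/8$ has probability at most $e^{-K/16}$.

For fixed messages, the two experiments differ in at most $K/(32\epsilon)$ bids. Apply (2) and average over the messages. In the original experiment,
$$\Pr[\Psi_g\ge K/8]\le e^{K/32}\big(e^{-K/16}+\delta/\epsilon\big)\le2e^{-K/32}<1/7.$$
This contradicts (7). ■

We now obtain our main theorem.

**Theorem 2.** *There are constants $c$ and $\ell_0$, depending only on $\rho$, with the following property. Let $0<\epsilon\le1$, $\delta\ge0$,*
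$$\tau=\min\{T,\epsilon n\},\qquad\ell=\min\{\tau,\ln(\epsilon/\delta)\},$$
*where $\ell=\tau$ if $\delta=0$. If $\ell\ge\ell_0$, there is an instance with $T$ epochs, two prices and $n$ workers on a line on which every $(\epsilon,\delta)$-private auction has greedy loss at least*
$$\frac{\sqrt{\tau\ell}}{\epsilon}\,\exp\big(-c\sqrt{\ln\ell\,\ln\ln\ell}\big).$$

*Proof:* Let $c_2=2^{256}c_1$. Apply Lemma 5 with $a=\lceil256\epsilon\rceil$ and $\Lambda=\ell/c_2$. Then $K\ge aN/2\ge128\epsilon N$, and $K\ge100$ if $\ell_0$ is large.

Let $G$ be the largest power of two with $GK\le\tau/c_2$. Then $T\ge GK$, $n\ge\tau/\epsilon\ge c_1|\Gamma|GK/\epsilon$, and $\delta\le\epsilon e^{-\ell}\le\epsilon e^{-K/16}$. Theorem 1 therefore applies. Since $K\sqrt G\ge\sqrt{K\tau/(2c_2)}$, the bounds on $\Lambda/K$, $N/R$ and $d$ in Lemma 5 finish the proof. ■

## V. Tightness of the Lower Bound

In this section, we give two auctions and then examine the remaining gap. Workers may now be anywhere in the plane.

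### A. Splitting the Privacy Budget

**Theorem 3.** *On every instance, some $\epsilon$-private auction has loss $O(\min\{T\ln(2|P|)/\epsilon,\ n\})$. For $0<\delta\le1/e$, some $(\epsilon,\delta)$-private auction has loss $O(\sqrt{T\ln(1/\delta)}\,\ln(2|P|)/\epsilon)$.*

*Proof:* If one bid changes, deleting that worker from a feasible set keeps it feasible. By Lemma 1, $V_t(p,b)$ has sensitivity at most $\lambda$. In each epoch, apply the exponential mechanism to these scores with budget $\epsilon'$, and choose optimal winners at the selected price. The loss is $O(\ln(2|P|)/\epsilon')$, and it never exceeds $\lambda n$. Basic composition permits $\epsilon'=\epsilon/T$. Advanced composition permits $\epsilon'=\epsilon/\sqrt{8T\ln(1/\delta)}$ [3]. ■

These auctions use exact optimization and need not be efficient. For fixed $|P|$, they match Theorem 2 up to $\ell^{o(1)}$ when $\delta=0$, and also when $T\le\epsilon n$ and $0<\delta\le\epsilon^2$.

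### B. An Unlimited Number of Epochs

Even splitting gives only the trivial bound $O(n)$ when $T\ge\epsilon n$. To do better, we reduce the optimum to sums of functions of few bids. The argument combines covariance tapering [7] with grid shifting [8].

Let $x^p\in\{0,1\}^n$ indicate the workers with $b_i\le p$. Put $k_p=\min\{n,\lfloor B/p\rfloor\}$ and $\Theta=\{0,\lambda/n,2\lambda/n,\dots,\lambda\}$.

**Lemma 7.** *There is a constant $u_0$ such that, for any locations and any integer $u_0\le u\le n^{1/10}$, there are disjoint blocks $\mathcal B_j$ of at most $u^8$ workers, determined by the locations, with the following properties.*

*(a) For every $W$, $\big|F(W)-\sum_jF(W\cap\mathcal B_j)\big|=O(n/u^2)$.*

*(b) For all bids and prices, $\big|V(p,b)-\min_{\theta\in\Theta}(\theta k_p+h_\theta(x^p))\big|=O(n/u^2)$, where*
$$h_\theta(x)=\sum_j\max\{F(W)-\theta|W|:\ W\subseteq\mathcal B_j,\ x_i=1\text{ for all }i\in W\}.$$
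*The $j$th term lies in $[0,\lambda|\mathcal B_j|]$, and flipping one bit changes $h_\theta$ by at most $\lambda$.*

*Proof:* (a) Let $\psi$ be the self-convolution of a nonzero, smooth, even function supported in the disc of radius $1/2$, scaled so that $\psi(0)=1$. Then $\psi$ is the characteristic function of a symmetric random vector $Y$ with all moments finite.

The spectral density of $C$ is $\widehat C(\omega)\propto(1+\rho^2\|\omega\|^2)^{-3/2}$. It satisfies
$$\|\nabla^2\widehat C(\omega+v)\|=O\big((1+\|v\|)^3\,\widehat C(\omega)\big).$$
For $w\ge1$, the covariance $C(x)\psi(x/w)$ vanishes at distances of at least $w$, and its spectral density is $\mathbb E[\widehat C(\omega+Y/w)]$. Taylor's theorem and $\mathbb E[Y]=0$ show that this density is $(1\pm O(w^{-2}))\widehat C(\omega)$, uniformly in $\omega$. On any finite set of points, the tapered covariance matrix $\widetilde\Sigma$ therefore satisfies
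$$(1-O(w^{-2}))\,\Sigma\preceq\widetilde\Sigma\preceq(1+O(w^{-2}))\,\Sigma. \tag{8}$$

We draw two consequences. First, suppose $W$ is a union of sets $W_j$ at mutual distance at least $u$, and take $w=u$. Then $\widetilde\Sigma_{WW}$ is block diagonal. Applying (8) to $W$ and to each $W_j$ shows that $\Sigma_{WW}$ and its block-diagonal part agree as quadratic forms up to a factor $1\pm O(u^{-2})$. So do their inverses, for $u\ge u_0$. By (1),
$$F(W)=\sum_jF(W_j)\pm O(n/u^2).$$

Second, (8) shows that $Z(z)$ has correlation $O(w^{-2})$ with every linear combination of measurements at distance at least $w$ from $z$. These measurements reduce the variance at $z$ by $O(w^{-4})$. Summing over lattice points, any set of workers within a square of side $u^3$ has value $O(u^6)$.

Now tile the plane with such squares. Discard the workers in strips of width $u$ along the left and bottom sides. Each worker is discarded in at most two of the $u^2$ diagonal shifts of the tiling by multiples of $u$, so some shift discards at most $2n/u^2$ workers. Next, discard every square with more than $u^8$ remaining workers. There are at most $n/u^8$ such squares. The other squares define the blocks. Lemma 1 and the two consequences above give (a).

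(b) Let $\widehat V$ be the maximum of $\sum_jF(W\cap\mathcal B_j)$ over feasible sets. Relax this problem by letting each block choose a distribution over its eligible subsets, with expected total size at most $k_p$. By linear programming duality, the relaxed value is $\min_{\theta\ge0}(\theta k_p+h_\theta(x^p))$.

The program has one constraint per block and one further constraint. A basic optimal solution therefore randomizes in at most one block, and emptying that block loses at most $\lambda u^8$. The relaxed value is thus within $\lambda u^8\le\lambda n/u^2$ of $\widehat V$.

The dual objective is $n$-Lipschitz in $\theta$, and $h_\theta=0$ for $\theta\ge\lambda$. Restricting to $\Theta$ changes the minimum by at most $\lambda$. Together with (a), this proves (b). The last assertions follow from Lemma 1. ■

**Theorem 4.** *For $n\ge2$ and every $T$, there is an $\epsilon$-private auction with loss*
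$$O\Big(n\Big(\frac{\ln(3|P|/\epsilon)}{\ln n}\Big)^{1/4}\Big).$$
*It needs no future locations, and each epoch takes $\mathrm{poly}(n,|P|)$ arithmetic operations and evaluations of $F_t$.*

*Proof:* Let $u=\lfloor(\ln n/(4\ln(3|P|/\epsilon)))^{1/8}\rfloor$. If $u<u_0$, the bound is trivial. Otherwise Lemma 7 applies.

Before the first epoch, apply randomized response with budget $\epsilon/|P|$ to each bit $x_i^p$. The prices will depend on the bids only through these responses, so the auction is $\epsilon$-private. The usual unbiased estimates $\hat x_i^p$ are independent and satisfy
$$|\hat x_i^p|+|1-\hat x_i^p|=\coth\frac{\epsilon}{2|P|}\le\frac{3|P|}\epsilon.$$

In each epoch, estimate every term of $h_\theta(x^p)$ by evaluating its multilinear extension at $\hat x^p$. These estimates are unbiased, independent across blocks, and bounded in absolute value by
$$\lambda u^8(3|P|/\epsilon)^{u^8}\le\lambda u^8n^{1/4}.$$
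By Hoeffding's inequality, the expected maximum error over all $p$ and $\theta$ is $O(u^8n^{3/4}\sqrt{\ln n})=O(n/u^2)$.

Choose the price with the largest estimated value in Lemma 7(b). Then use the true bids to maximize $\sum_jF_t(W\cap\mathcal B_j)$ over feasible sets, by enumeration within blocks and dynamic programming across them. This is efficient because $2^{u^8}\le n$. By Lemma 7, the expected loss in each epoch is $O(n/u^2)$. ■

For an additive objective with values in $[0,\lambda]$, single workers can serve as blocks, and the error in Lemma 7(b) becomes $O(\lambda)$. The same auction then has loss $O(\sqrt{n\ln n}/\epsilon)$ for fixed $|P|$ and every $T$. The $n^{1-o(1)}$ loss in Theorem 2 is therefore due to the interaction between measurements.

### C. The Remaining Gap

For constant $\epsilon$, two prices and $T=n$, the optimal worst-case loss under pure privacy lies between $n\exp(-O(\sqrt{\ln n\ln\ln n}))$ and $O(n/(\ln n)^{1/4})$. We now show that every near-linear lower bound gives rise to a code. The passage from shattering to local decoding follows an idea of Briët, Dvir and Gopi [9].

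**Theorem 5.** *Fix $\epsilon$ and $|P|$. Let $n$ be sufficiently large and $n^{-1/6}\le\gamma\le1$. Suppose that on some instance with $n$ workers and $T$ epochs, every $\epsilon$-private auction has loss at least $\gamma n$. Then there is a binary code, possibly nonlinear, of length $n$ with $\Omega(\gamma n/\ln^2(nT))$ message bits. Each message bit can be decoded with probability at least $2/3$ using $O(\gamma^{-6})$ queries, even if an $\Omega(\gamma)$ fraction of the codeword is corrupted.*

*Proof:* Let $\alpha=\gamma n/16$. Choose $u=\Theta(\gamma^{-1/2})$ so that the error in Lemma 7(b) is at most $\alpha$. Let $\mathcal H$ consist of the at most $T(n+1)$ functions $h_\theta$ from all epochs. Let $\mathcal C$ be a smallest $\ell_\infty$-cover of radius $\alpha$ for the vectors $(h(x))_{h\in\mathcal H}$, $x\in\{0,1\}^n$.

For each price $p$, select a point of $\mathcal C$ by the exponential mechanism with budget $\epsilon/|P|$. The score is minus the distance to $(h(x^p))_h$, which has sensitivity $\lambda$. Use the selected points to estimate every $V_t(p,b)$. In each epoch, take the best estimated price and optimal winners at that price. This auction is $\epsilon$-private, so
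$$\gamma n\le4\alpha+\frac{4\lambda|P|}\epsilon\big(\ln(|P||\mathcal C|)+1\big).$$
Hence $\ln|\mathcal C|=\Omega(\gamma n)$.

We use the following bound of Alon, Ben-David, Cesa-Bianchi and Haussler [10]. If a class of functions from an $m$-element set to $[0,1]$ has fat-shattering dimension $K$ at margin $a/4$, then it has an $\ell_\infty$-cover of radius $a$ whose size has logarithm $O(1+K\ln^2(2m/a))$.

Apply this to the functions $h\mapsto h(x)/(\lambda n)$, with $a=\alpha/(\lambda n)$. We obtain $K=\Omega(\gamma n/\ln^2(nT))$ functions $h_i\in\mathcal H$, thresholds $s_i$, and a word $x(y)$ for each $y\in\{\pm1\}^K$, such that
$$y_i\big(h_i(x(y))-s_i\big)\ge\alpha/4\quad\text{for all }i.$$

The code is $y\mapsto x(y)$. If $x'$ differs from $x(y)$ in at most $\alpha/(8\lambda)$ positions, the margin at $x'$ is still at least $\alpha/8$. To estimate $h_i(x')$, choose a uniformly random worker. If it belongs to a block $\mathcal B$ of $h_i$, read that block and return $n/|\mathcal B|$ times its term. Otherwise return zero. This estimate is unbiased and lies in $[0,\lambda n]$. By Chebyshev's inequality, $O(\gamma^{-2})$ repetitions determine $y_i$ with probability at least $2/3$. Each repetition reads at most $u^8=O(\gamma^{-4})$ bits. ■

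With $\gamma=1/\mathrm{polylog}(n)$ and $T=\mathrm{poly}(n)$, Theorem 5 would give binary codes far beyond any construction known to us.

There is also an obstacle in the other direction. In a binary linear code of length $N$ that is decodable with $q$ queries from a constant fraction of errors, each message bit has $\Omega(N/q)$ disjoint recovering parities of size at most $q$ [11], [12]. After discarding some and padding the others, they satisfy Definition 2. If the rate is constant, Theorem 1 with $G=1$ gives loss $n/q^{O(1)}$ for a small constant $\epsilon$. Achieving loss $n/(\log n)^{\omega(1)}$ for every constant $\epsilon$ would therefore rule out such codes with polylogarithmic $q$.

## VI. Related Work

Mechanism design through differential privacy began with McSherry and Talwar [2]. Hu and Zhang [1] applied it to REM construction, and we take the single-price model, the objective and the greedy benchmark from their work. Their one-epoch error bound is proportional to the sensitivity of the greedy value, for which they give an estimate linear in the number of winners. Theorem 3 removes this factor at the expense of exact optimization, while Theorem 2 shows that the factor due to repetition essentially remains. Diana *et al.* [13] proved an $\Omega(1/\epsilon)$ loss for a single call auction with a private price.

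Lower bounds for many linear queries are well understood. Reconstruction attacks are due to Dinur and Nissim [14], their Hadamard form to Dwork and Yekhanin [15], and packing arguments to Hardt and Talwar [16]. The proof of Theorem 1 builds on these ideas. Steinke and Ullman [17] showed that the $\sqrt{T\ln(1/\delta)}$ cost of composition is necessary when each individual holds $T$ private bits. With one private bit per worker, linear queries cannot force an average error above $O(\sqrt n/\epsilon)$.

The closest work is that of De [18], who used codes to prove linear error under pure privacy for a class of nonlinear queries. Those queries, which he describes as contrived, are defined through distances to exponentially many chosen databases. Our lower bound comes within a subpolynomial factor of linear for a fixed geometric objective. It needs only a binary decision in each epoch, and it extends to approximate privacy. The new ingredients are the parity gadget and its combination with locally decodable codes.

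Our upper bounds use several familiar tools. Reusing one randomized response over time appears in RAPPOR [19]. Private selection from a cover is due to Blum, Ligett and Roth [20], and Roth [21] related private linear queries to the fat-shattering dimension.

## VII. Conclusion

In this paper, we have determined, up to a subpolynomial factor, the worst-case cost of pure long-term bid privacy in single-price REM auctions with exponential covariance and a fixed number of prices. That cost grows almost linearly with the number of epochs until it reaches $n^{1-o(1)}$ for constant $\epsilon$, even when every worker has only one secret bit. The result is asymptotic and its constants are large. It also relies on adversarial movement in a large region, so restrictions on mobility are a natural place to look for better guarantees.
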